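\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sS}{\mathsf S}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\im}{Im}
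\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Breit--Wigner Law for the Community Eigenvectors\\ of Sparse Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adjacency matrix of a balanced stochastic block model with $N$ vertices, fixed signal-to-noise ratio $\gamma^2>1$, and average degree $d\to\infty$ with $d/\log N\to b\in[0,\infty)$. Let $h(\gamma)=(1+\gamma^2)\log(1+\gamma^2)-\gamma^2$. We prove that eigenvectors correlated with the communities exist if $bh(\gamma)>1/2$ and do not exist if $bh(\gamma)<1/2$. In the second case each outlier of the dense theory becomes a resonance: its overlap with the communities is spread over the spectrum according to a Cauchy law. The width of this law has order $\sqrt d\,e^{-dh(\gamma)}$, and we compute it up to a factor $1+o(1)$. The degree may diverge arbitrarily slowly. The proofs rest on a Wegner estimate for the unweighted graph that reaches spectral scales close to $N^{-1/2}$.
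\end{abstract}

\section{Introduction}

We ask when the communities of a sparse stochastic block model (SBM) are visible in an eigenvector of its adjacency matrix, and what becomes of that eigenvector when they are not. The signal is kept at the scale of the Kesten--Stigum threshold throughout.

\vskip10pt
\textbf{Stochastic Block Model:}
Split $N$ vertices into $K$ communities of equal size. Join two vertices with probability $p_s$ if they share a community and with probability $p_d<p_s$ otherwise. The average degree and the signal strength are
\begin{equation}\label{eq:par}
d:=\frac{N(p_s+(K-1)p_d)}{K},\qquad \gamma_N:=\frac{N(p_s-p_d)}{K\sqrt d}.
\end{equation}
The Kesten--Stigum (KS) threshold is $\gamma:=\lim\gamma_N=1$.

\vskip10pt
\textbf{Outliers and Hubs:}
For large $d$, the adjacency matrix divided by $\sqrt d$ resembles a spiked Wigner matrix and has a Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP05,BN11,NN12}. When $\gamma>1$ there are $K-1$ outliers near $\gamma+\gamma^{-1}$, and their eigenvectors have squared overlap $1-\gamma^{-2}$ with the communities. Han, Lee and Yang \cite{HLY23} proved the transition of the eigenvalues for $d\ge N^{1/4+\epsilon}$, and proposed the further study of the sparse regime.

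For $d=O(\log N)$ the outliers have competitors. A vertex of degree $(1+t^2)d$ with $t>1$, called a hub, creates an eigenvalue near $t+t^{-1}$ \cite{ADK21a,TY21}. The expected number of vertices of at least this degree is $Ne^{-dh(t)+o(d)}$, where
\begin{equation}
h(t):=(1+t^2)\log(1+t^2)-t^2 .
\end{equation}
Hubs are the usual explanation for the failure of spectral clustering in sparse graphs \cite{KMM13}.

\vskip10pt
\textbf{Main Problem:}
Counting hubs tells us when the \emph{leading} eigenvectors are lost. It does not tell us whether the informative eigenvectors are destroyed or only moved to a lower rank. The limiting spectral measure of a community vector does not decide this either, because it has an atom of mass $1-\gamma^{-2}$ for every $d\to\infty$. The problem is to resolve this atom, which requires spectral scales that are exponentially small in $d$.

\vskip10pt
\textbf{Main Contribution:}
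Let $d/\log N\to b\in[0,\infty)$ and $\gamma>1$.
\begin{enumerate}[(1)]
\item If $bh(\gamma)<1/2$, the atom consists of $K-1$ Cauchy (Breit--Wigner) peaks, and we find the exact asymptotics of their width. In particular no eigenvector is correlated with the communities. (Theorem \ref{thm:BW} and Corollary \ref{cor:BW}.)
\item If $bh(\gamma)>1/2$, the atom consists of exactly $K-1$ eigenvalues, and their eigenvectors have the full BBP overlap. For $bh(\gamma)<1$ they lie below $N^{1-bh(\gamma)+o(1)}$ uninformative ones. (Theorem \ref{thm:bound}.)
\item We prove a local law and a Wegner estimate in the part of the spectrum created by the hubs. (Propositions \ref{prop:local} and \ref{prop:wegner}.)
\end{enumerate}
Since $h(1)=2\log2-1$, the KS threshold is the threshold for the existence of an informative adjacency eigenvector exactly when $b\ge 1/(4\log 2-2)\approx1.29$. For smaller $b>0$ the threshold is the solution of $h(\gamma)=1/(2b)$. For $b=0$ no fixed signal strength suffices.

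\vskip10pt
\textbf{Related Works:}
Local laws and outliers for block models of polynomial degree appear in \cite{HwLY20,HLY23}. BBP transitions for sparser noise, with degrees above the logarithmic scale, are proved in \cite{BCSH24,DFW26}. The top eigenvector of a spiked sparse matrix is analyzed by methods of statistical physics in \cite{ASV25}. The nonbacktracking matrix and the Bethe Hessian avoid the effect of hubs and reach the KS threshold at bounded degree \cite{BLM18,DM26}. Our negative result therefore concerns adjacency eigenvectors, not the possibility of recovery.

The closest works concern the Erd\H os--R\'enyi graph, which has no communities. Alt, Ducatez and Knowles proved that eigenvectors outside $[-2,2]$ concentrate near hubs \cite{ADK21b}, and that the top $N^{\mu}$ of them are localized for $\mu<1/24$ \cite{ADK24}. Tarzia \cite{Tar22} predicted from Mott's criterion that hubs hybridize once there are more than $N^{1/2}$ of them. Our threshold occurs at the same count. The idea that the cavity recursion improves anticoncentration from one scale to the next is used in \cite{ADK24}, by way of Kesten's inequality. We implement it with characteristic functions, which gives a bound linear in the length of the interval. The distributional cavity equation goes back to \cite{KSV04,BL10}, and recursive moment estimates for sparse matrices to \cite{LS18}. Cauchy profiles of eigenvectors are known for diagonal matrices perturbed by Wigner matrices \cite{Ben20,SW19}. There the discrete levels and the perturbation are independent, whereas here the same edges create the signal, the hubs and their coupling.

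\vskip10pt
\textbf{Definition of the Model:}
\begin{definition}\label{def:model}
Fix $K\ge2$, and let $C_1,\dots,C_K$ partition $\{1,\dots,N\}$ into sets of size $N/K$. Put $p_{xy}=p_s$ if $x,y$ lie in the same set, and $p_{xy}=p_d$ otherwise. The matrix $A$ is symmetric with zero diagonal, and the $A_{xy}$, $x<y$, are independent Bernoulli$(p_{xy})$ variables. We assume
\[
d\to\infty,\qquad d/\log N\to b\in[0,\infty),\qquad \gamma_N\to\gamma\in(0,\infty).
\]
\end{definition}
Let $X:=A/\sqrt d$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and a real orthonormal eigenbasis $(u_j)$. Let $\be:=N^{-1/2}(1,\dots,1)^T$. Let the columns of the real $N\times(K-1)$ matrix $V$ be an orthonormal basis of the vectors that are constant on communities and orthogonal to $\be$. Then
\[
\bar X:=(p_{xy}/\sqrt d)_{x,y}=\sqrt d\,\be\be^T+\gamma_NVV^T,\qquad H:=X-\bar X .
\]
The overlap of $u_j$ with the communities is $\|V^Tu_j\|^2$. All overlaps are recorded by the matrix-valued measure
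\[
\mu_N:=\sum_j V^Tu_ju_j^TV\,\delta_{\lambda_j}.
\]
For $\gamma>1$ we write $E_*:=\gamma+\gamma^{-1}$ and $Z:=1-\gamma^{-2}$, and we fix a compact interval $J\subset(2,\infty)$ with $E_*$ in its interior.

\vskip10pt
\textbf{Organization of the Paper:}
Sections \ref{sec:bound} and \ref{sec:res} state the results on the two sides of the threshold. Section \ref{sec:pt} states the local law and the Wegner estimate and proves Theorem \ref{thm:bound}. Section \ref{sec:BW} proves Theorem \ref{thm:BW}, and Section \ref{sec:conc} lists open questions. The supporting estimates are proved in the Appendices.

\section{Main Results - Bound State Regime}\label{sec:bound}

On the macroscopic scale the sparsity is invisible. The following standard fact is proved in Appendix \ref{app:pre}.

\begin{proposition}\label{prop:global}
The measure $\mu_N$ converges weakly in probability to $\mu_\gamma I$, where $\mu_\gamma$ is a probability measure. It has a density on $[-2,2]$ and, if $\gamma>1$, an atom of mass $Z$ at $E_*$. It has no other mass.
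\end{proposition}

Hence $\max_j\|V^Tu_j\|\to0$ in probability if $\gamma\le1$. From now on we assume $\gamma>1$.

\begin{theorem}[Survival of the eigenvectors]\label{thm:bound}
Suppose that $bh(\gamma)>1/2$. There are random indices $j_1<\dots<j_{K-1}$ such that, in probability,
\[
\lambda_{j_k}\to E_*,\qquad \langle V^Tu_{j_k},V^Tu_{j_l}\rangle\to Z\delta_{kl},\qquad \max_{j\notin\{j_1,\dots,j_{K-1}\}}\|V^Tu_j\|\to0 .
\]
With probability tending to one, $j_k=k+1$ if $bh(\gamma)>1$, and $j_k=N^{1-bh(\gamma)+o(1)}$ if $bh(\gamma)\le1$.
\end{theorem}

We prove Theorem \ref{thm:bound} in Section \ref{sec:pfbound}.

\section{Main Results - Resonance Regime}\label{sec:res}

Define an energy, a degree and a width by
\[
E_N:=\gamma_N+\frac1{\gamma_N}+\frac1{\gamma_Nd},\qquad D_*:=(1+\gamma_N^2)d+2+\gamma^{-2},
\]
\begin{equation}\label{eq:Gamma}
\Gamma_N:=\gamma^7\sqrt{\frac{\pi(1+\gamma^2)}2}\;d\sum_{D\ge0}e^{-d}\frac{d^D}{D!}\exp\Big(-\frac{\gamma^4(D-D_*)^2}{2(1+\gamma^2)}\Big).
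\end{equation}
By Stirling's formula, $\Gamma_N\asymp\sqrt d\,e^{-dh(\gamma_N)}$. Let $\mathsf F(s):=\frac12+\frac1\pi\arctan s$ be the Cauchy distribution function.

\begin{theorem}[Breit--Wigner law]\label{thm:BW}
Suppose that $bh(\gamma)<1/2$; the case $b=0$ is included. There are random real symmetric $(K-1)\times(K-1)$ matrices $\cE_N$ such that, in probability, $d\,\|\cE_N-E_NI\|\to0$ and
\[
\sup_{\lambda\in\R}\Big\|\mu_N\big(J\cap(-\infty,\lambda]\big)-Z\,\mathsf F\Big(\frac{\lambda I-\cE_N}{\Gamma_N}\Big)\Big\|\to0 .
\]
\end{theorem}

For $K=2$, $\cE_N$ is a number, and the overlap is distributed over the energies with density
\[
\frac Z\pi\,\frac{\Gamma_N}{(\lambda-\cE_N)^2+\Gamma_N^2}.
\]
We prove Theorem \ref{thm:BW} in Section \ref{sec:BW}.

\begin{corollary}\label{cor:BW}
If $bh(\gamma)<1/2$, then $\max_j\|V^Tu_j\|\to0$ in probability. Moreover, for fixed $\tau\ge0$ and any unit vector $v$ in the range of $V$,
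\[
\big\|V^Te^{\ii\tau X/\Gamma_N}\one_J(X)v\big\|\to Ze^{-\tau}\qquad\text{in probability}.
\]
\end{corollary}
\begin{proof}
The first claim follows from Proposition \ref{prop:global} and the continuity of $\mathsf F$. For the second, integrate $e^{\ii\tau\lambda/\Gamma_N}$ by parts over the set within $L\Gamma_N$ of the spectrum of $\cE_N$, and let $L\to\infty$ slowly. This gives $\int_Je^{\ii\tau\lambda/\Gamma_N}\dd\mu_N=Ze^{-\tau}e^{\ii\tau\cE_N/\Gamma_N}+o(1)$.
\end{proof}

Formula \eqref{eq:Gamma} is an instance of Fermi's golden rule. The community mode decays into hubs of degree $D_*+O(1)$, and the Gaussian factor describes how the neighborhood of a hub shifts its energy. Heuristically, the hub eigenvalues have spacing $1/(N\Gamma_N)$, so a peak covers about $N\Gamma_N^2$ of them. The threshold $bh(\gamma)=1/2$ is where this number starts to diverge.

\section{Phase transition of the eigenvectors}\label{sec:pt}

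\subsection{Hubs and the cavity formulas}

Let $m=m(z)$ be the Stieltjes transform of the semicircle law $\mu_{sc}$, so that $m=-1/(z+m)$ and $m'=m^2/(1-m^2)$. For $E\in J$ put
\[
t(E):=-1/m(E)>1,\qquad \alpha(E):=1+t(E)^2,\qquad \rho(E):=e^{-dh(t(E))}.
\]
Thus $E=t+1/t=\alpha/t$. We write $D_x$ for the degree of $x$, $\one_x$ for the coordinate vector, $P_S$ for the coordinate projection onto a set $S$, and $B_r(S)$ for the ball of radius $r$ around $S$ in the graph. The average over $y\in C_k$ is denoted by $\langle\cdot\rangle_k$. Constants $c,C$ may depend on all fixed parameters.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(e^{-Ld})$ for every fixed $L$, uniformly in the spectral parameter. A superscript $(x)$ refers to the graph with all edges at $x$ deleted, and $\E_x:=\E[\,\cdot\,|A^{(x)}]$. The graph $A^{(x)}$ has the law of $A$ conditioned on $x$ being isolated, an event of probability at least $e^{-2d}$. So \emph{whatever holds w.o.p.\ for $A$ holds w.o.p.\ for $A^{(x)}$}, and likewise for two vertices.

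Fix $\epsilon_1\in(0,1)$ with $2+3\epsilon_1<\min J$. Let
\[
U:=\{x:D_x>(1+\epsilon_1)d\},\qquad U_0:=\{x:D_x>d+d^{4/5}\},
\]
and let $\cW$ be the set of vertices with more than $\sqrt d$ neighbors in $U_0$. The hubs at energy $E$, and those among them that are too large to matter, are
\[
\cV_E:=\cW\cup\{x:D_x>\alpha(E)d-d^{5/6}\},\qquad \cV_E^+:=\cW\cup\{x:D_x>\alpha(E)d+d^{4/5}\}.
\]
Degrees outside $\cV=\cV_E$ are $O(d)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:QXP}
\|P_{\cV^c}XP_\cV\psi\|^2\le C\sum_{x\in\cV}D_x|\psi_x|^2 .
\end{equation}

\begin{lemma}\label{lem:gap}
W.o.p., $\|P_{U^c}HP_{U^c}\|\le2+2\epsilon_1$, and there is a matrix $\Lambda\ge0$ of rank at most $K$ and norm at most $\sqrt d$ with the following property. For every $E\in J$, we have $X\le E-d^{-1/5}+\Lambda$ on vectors supported outside $\cV_E$.
\end{lemma}

The proof is in Appendix \ref{app:pre}. For $z=E+\ii\eta$ let $G:=(X-z)^{-1}$, and recall that $\im G_{xx}=\eta\|G\one_x\|^2$. For a real or complex unit vector $v$ in the range of $V$, let $w:=Gv$. Note that $|v_x|\le CN^{-1/2}$, and that for every graph
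\begin{equation}\label{eq:sum}
\int_\R\eta\|w\|^2\dd E=\pi .
\end{equation}
The Schur complement formula gives
\begin{equation}\label{eq:cav}
G_{xx}=-\Big(z+\frac1d\sum_{y,y'\sim x}G^{(x)}_{yy'}\Big)^{-1},\qquad
w=P_{\{x\}^c}w^{(x)}+\Phi_xG\one_x,\qquad
\Phi_x:=v_x-\frac1{\sqrt d}\sum_{y\sim x}w^{(x)}_y .
\end{equation}
In particular $w_x=G_{xx}\Phi_x$, and
\begin{equation}\label{eq:cav2}
|w_x|^2\le\frac{|G_{xx}||\Phi_x|^2}\eta,\qquad \|w-w^{(x)}\|\le\frac{|\Phi_x|}\eta+|v_x|,\qquad |\Phi_x|^2\le\frac CN+D_x\sum_{y\sim x}|w^{(x)}_y|^2 .
\end{equation}
We will always have $\eta\ge e^{-Cd}$. Hence $\|G\|$ and $N\E_x|w_x|^2$ are at most $e^{Cd}$, and the failure of an event of overwhelming probability can be ignored in the expectations below.

For $x\in C_k$, let $\nu_k(y):=p_{xy}/d=(1+O(d^{-1/2}))/N$; this is a probability measure. Under $\bP_k$ and $\bE_k$ the graph is frozen, $D$ is Poisson$(d)$, and $y_1,y_2,\dots$ are independent samples from $\nu_k$. A set of at most $d^2$ vertices other than $x$ has the same probability, up to a factor $1+O(d^3/N)$, of being the neighborhood of $x$ and of being listed without repetition by $y_1,\dots,y_D$. We call this the Poisson approximation.

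\subsection{Local law and Wegner estimate}

Fix $\kappa>0$ and let
\[
\cD:=\big\{E+\ii\eta:\ E\in J,\ \max(\rho(E),N^{-1/2}e^{\kappa d})\le\eta\le1/d\big\}.
\]
Put $R:=(P_{U^c}HP_{U^c}-z)^{-1}$ and $g_y:=R_{yy}$. By Lemma \ref{lem:gap}, w.o.p.\ $\|R\|\le C_0$ for a constant $C_0\ge2$.

\begin{proposition}[Local law]\label{prop:local}
For $z\in\cD$, the following hold w.o.p.
\begin{enumerate}[(a)]
\item $\|G\|_\HS^2\le Ne^{Cd^{5/6}}$ and $\sum_y|G_{yy}-g_y|\le Ne^{-cd}$.
\item At most $Ne^{-cd^{0.99}}$ vertices have $|g_y-m|>d^{-1/200}$, and for each $k$,
\begin{gather*}
\langle g_y\rangle_k=m+\frac{m^3m'}d+O(d^{-3/2}),\qquad \langle|g_y-m|^2\rangle_k=\frac{|m|^6}d+O(d^{-3/2}),\\
\langle|g_y-m|^4\rangle_k+\Big\langle\Big|g_y-m-m^3\,\frac{\min(D_y,2d)-d}d\Big|^2\Big\rangle_k\le Cd^{-2}.
\end{gather*}
\item The function $\Psi(s):=\max_k|\langle e^{\ii sG_{yy}}\rangle_k|$ satisfies
\[
\Psi(s)^{d/2}\le e^{-cs^2}\quad(0\le s\le\sqrt d),\qquad \int_{\sqrt d}^\infty\Psi(s)^{d/2}e^{-s\eta d}\dd s\le e^{-d^{0.3}} .
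\]
\end{enumerate}
\end{proposition}

\begin{proposition}[Wegner estimate]\label{prop:wegner}
For $z\in\cD$, the following hold w.o.p.
\begin{enumerate}[(a)]
\item Let $3d/4\le n\le d^2$, $\im\zeta\ge\eta$, $a_0\in\R^N$, and $a:=a_0+\sum_{i\le n}\one_{y_i}$. Then
\[
\bE_k\Big|\zeta+\frac1d\sum_{i\le n}G_{y_iy_i}\Big|^{-1}+\bE_k\Big|z+\frac1d\,a^TGa\Big|^{-1}\le Cd^2 .
\]
\item Fix a vertex $x$. For all $E'\in J$ and all sets $S\not\ni x$ with $|S|\le3$,
\[
\E_x\big[\one(x\in\cV_{E'})D_x^2(1+|G_{xx}|)\ \big|\ x\sim y\text{ for all }y\in S\big]\le\rho(E')e^{Cd^{5/6}} .
\]
With $\cV^+_{E'}$ in place of $\cV_{E'}$, the bound is $\rho(E')e^{-cd^{4/5}}$.
\end{enumerate}
\end{proposition}

Both are proved in Appendix \ref{app:local}. The uniformity in $a_0$ is important: it lets us prescribe some neighbors of a hub, however atypical, and average over the others.

\subsection{Proof of Theorem \ref{thm:bound}}\label{sec:pfbound}

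Choose $\delta>0$ so small that $E_\pm:=E_*\pm2\delta\in J$ and $bh(t(E_-))>1/2$. Put $\cV:=\cV_{E_-}$ and $J':=[E_*-\delta,E_*+\delta]$. Take $\eta:=N^{-1/2}e^{\kappa d}$, with $\kappa$ so small that $\eta\le1/d$ and $N\eta\rho(E_-)\le e^{-\kappa d}$. Then $J'+\ii\eta\subset\cD$. By the spectral theorem,
\[
\sum_{\lambda_j\in J'}|\langle u_j,v\rangle|^2\sum_{x\in\cV}D_xu_j(x)^2\le C\eta^2\int_{J'}\|w\|^2\sum_{x\in\cV}D_x|G_{xx}|\dd E .
\]
By \eqref{eq:cav2} and Proposition \ref{prop:wegner}(b),
\[
\E_x\big[\one(x\in\cV)D_x|G_{xx}|\|w\|^2\big]\le\rho(E_-)e^{o(d)}(1+\|w^{(x)}\|^2).
\]
By \eqref{eq:sum}, the preceding sum therefore has expectation at most $N\eta\rho(E_-)e^{o(d)}\to0$.

By Lemma \ref{lem:gap}, the restriction of $X$ to $\cV^c$ has at most $K$ eigenvalues in $[E_-,\infty)$. One of them is at least $(1-o(1))\sqrt d$, as its average degree shows. So the span $\mathcal U$ of its eigenvectors with eigenvalues in $[E_-,E_+]$ has dimension at most $K-1$. For $\lambda_j\in J'$, the eigenvalue equation and \eqref{eq:QXP} give $\dist(u_j,\mathcal U)^2\le C\sum_{x\in\cV}D_xu_j(x)^2$. Hence, in probability,
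\[
\sum_{\lambda_j\in J'}\|V^Tu_j\|^2\dist(u_j,\mathcal U)^2\to0 .
\]
At most $K-1$ of these orthonormal vectors have $\dist(u_j,\mathcal U)^2<1/K$, and the others have total overlap $o(1)$. Let $W$ be the matrix whose columns are the $V^Tu_j$ for the former. Proposition \ref{prop:global} gives $WW^T\to ZI$. Thus $W$ is square and $W^TW\to ZI$. The other two limits follow from Proposition \ref{prop:global}.

It remains to count eigenvalues. By Lemma \ref{lem:gap} and interlacing, at most $|\cV|+K$ of them exceed $E_-$, and $\E|\cV|\le N^{1-bh(t(E_-))+o(1)}$. As $\delta$ is arbitrarily small and $\lambda_1\ge(1-o(1))\sqrt d$, this gives the claim for $bh(\gamma)\ge1$ and the upper bound in general.

For the lower bound, fix $t>\gamma$ with $bh(t)<1$. By Chebyshev's inequality, $N^{1-bh(t)+o(1)}$ vertices have degree $\lceil(1+t^2)d\rceil$. Fix $r$ and condition on $x$ having this degree. Exploring the graph from $x$, we see that with probability $1-o(1)$ the ball $B_{2r+1}(x)$ is a tree whose other vertices have degree $d+O(d^{2/3})$. By Markov's inequality, at least half of the vertices above have this property. Their balls of radius $r$ are disjoint and not joined by edges. On such a ball, the vector equal to $(t\sqrt d)^{-k}$ on the $k$-th sphere has Rayleigh quotient
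\[
\frac{2t(1+t^2)\sum_{k=1}^rt^{-2k}}{1+(1+t^2)\sum_{k=1}^rt^{-2k}}+o(1).
\]
The fraction tends to $t+t^{-1}>E_*$ as $r\to\infty$. Apply the min-max principle and let $t\downarrow\gamma$. \qed

\section{The Breit--Wigner Law for Stochastic Block Models}\label{sec:BW}

\subsection{Ingredients of the proof}

Assume $bh(\gamma)<1/2$. We first locate the signal to the precision on which the number of hubs depends.

\begin{lemma}\label{lem:loc}
There is a sequence $\delta_N=o(1/d)$, with $\delta_N\ge d^{-2}$, such that $\mu_N(J\setminus[E_N-\delta_N,E_N+\delta_N])\to0$ in probability.
\end{lemma}

Fix $\ell>0$. Let $\eta:=\ell\Gamma_N$ and $E\in J_N:=[E_N-2\delta_N,E_N+2\delta_N]$. Then $z\in\cD$ if $\kappa$ is small. Write
\[
\cV:=\cV_E,\qquad\cV^+:=\cV_E^+,\qquad r:=\lfloor d^{0.97}\rfloor,\qquad\|\psi\|_*:=d+\|\psi\| .
\]
A random function $Y(E)$ is \emph{negligible} if $\E\int_{J_N}\eta|Y(E)|\dd E\to0$. In Lemmas \ref{lem:dec} and \ref{lem:FGR} and their proofs, $o(1)$ denotes a quantity dominated by a uniformly bounded random variable that does not depend on $E$ and tends to zero in probability. By \eqref{eq:sum}, both $o(\|w\|_*^2)$ and $N^{-1}\sum_xo(\|w^{(x)}\|_*^2)$ are negligible.

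The next lemma splits $w$ into an extended part $w^\flat$, which resembles the BBP eigenvector, and a part attached to the hubs.

\begin{lemma}\label{lem:dec}
W.o.p.\ there is a set $\cB\supset U\cup B_r(\cV)$ with $|\cB|\le Ne^{-d^{0.9}}$, determined by the graph, $z$ and $v$, with the following properties.
\begin{enumerate}[(a)]
\item We have $\|P_{\cB\setminus B_r(\cV)}w\|\le e^{-d^{0.86}}\|w\|_*$. For $y\notin\cB$,
\[
|G_{yy}-m|+\big|\|G\one_y\|^2-m'\big|\le d^{-1/500},\qquad|w_y|\le\eta d^{-4}\|w\| .
\]
\item The vector $w^\flat:=P_{\cB^c}w$ satisfies $Z\|w^\flat\|^2=\|V^Tw\|^2+o(\|w\|_*^2)$, and
\[
\beta:=\sqrt d\,\langle\be,w^\flat\rangle=o(\|w\|_*),\qquad\beta_k:=\sqrt{dN}\sum_y\nu_k(y)w^\flat_y\re(G_{yy}-m)=o(\|w\|_*).
\]
\item The difference $Z\|P_\cB w\|^2-2\|P_\cV w\|^2$ is negligible.
\end{enumerate}
Parts (a) and (b) also hold for $A^{(x)}$.
\end{lemma}

The golden rule computes the mass that the extended part sends to a hub. Put
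\[
q_x(\psi):=\gamma^{-4}\Big(\frac{\|V^T\psi\|^2}N+(\gamma^4-1)|(VV^T\psi)_x|^2\Big),\qquad\text{so that}\quad\sum_xq_x(\psi)=\|V^T\psi\|^2 .
\]

\begin{lemma}\label{lem:FGR}
There are events $\cG_x\subset\{x\in\cV\}$ on which $\|w-w^{(x)}\|\le d^{-1}\|w^{(x)}\|_*$, and for which the following two sums are negligible:
\[
\sum_{x\in\cV}\one(\cG_x^c)|w_x|^2,\qquad\sum_x\Big|2\E_x\big[\one(\cG_x)|w_x|^2\big]-\ell^{-1}q_x(w^{(x)})\Big| .
\]
\end{lemma}

Finally, we need a characterization of the Cauchy law.

\begin{lemma}\label{lem:cauchy}
Let $\sigma_n$ be measures on $\R$ with values in the real positive semidefinite $k\times k$ matrices, with $\sigma_n(\R)\to I$ and Stieltjes transforms $\sS_n$. Suppose that for every rational $\ell>0$,
\[
\int_\R\big\|\big(\im\sS_n-(1+\ell)\sS_n^*\sS_n\big)(E+\ii\ell)\big\|\dd E\to0 .
\]
Then $\sup_\lambda\|\sigma_n((-\infty,\lambda])-\mathsf F(\lambda I-\cE_n)\|\to0$ for some real symmetric matrices $\cE_n$.
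\end{lemma}

The four lemmas are proved in Appendix \ref{app:BW}.

\subsection{Proof of Theorem \ref{thm:BW}}

Set
\[
\Delta(\psi):=Z\|\psi\|^2-(1+\ell^{-1})\|V^T\psi\|^2,\qquad\Xi(\psi):=\Delta(\psi)/\|\psi\|_*^2 .
\]
We claim that $\Delta(w)$ is negligible. The function $\Xi$ is bounded, and $|\Xi(\psi)-\Xi(\psi')|\le C\|\psi-\psi'\|/\|\psi\|_*$. Up to negligible terms, Lemma \ref{lem:dec} and then Lemma \ref{lem:FGR} give
\begin{align*}
\E[\Xi(w)\Delta(w)]&=2\,\E\big[\Xi(w)\|P_\cV w\|^2\big]-\ell^{-1}\E\big[\Xi(w)\|V^Tw\|^2\big]\\
&=2\sum_x\E\big[\Xi(w^{(x)})\one(\cG_x)|w_x|^2\big]-\ell^{-1}\E\big[\Xi(w)\|V^Tw\|^2\big]\\
&=\ell^{-1}\sum_x\E\big[\Xi(w^{(x)})q_x(w^{(x)})-\Xi(w)q_x(w)\big].
\end{align*}
The last line is negligible, because \eqref{eq:cav2} gives $\E_x\|w-w^{(x)}\|^2\le d^C\|w^{(x)}\|_*^2/(N\eta^2)$. So $\Delta(w)^2/\|w\|_*^2$ is negligible, and the claim follows from the Cauchy--Schwarz inequality and \eqref{eq:sum}.

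Let $\sS:=V^TGV$ be the Stieltjes transform of $\mu_N$. Since $\eta\|w\|^2=\langle v,(\im G)v\rangle$, polarization in $v$ yields
\begin{equation}\label{eq:ward}
\int_{J_N}\big\|Z\im\sS-(\eta+\Gamma_N)\sS^*\sS\big\|\dd E\to0\qquad\text{in probability}.
\end{equation}
We may replace $\mu_N$ here by its restriction $\mu_N'$ to $[E_N-\delta_N,E_N+\delta_N]$. Indeed, the mass outside $J$ changes $\sS$ by $O(1)$ and $\im\sS$ by $O(\eta)$ on $J_N$. The remaining discarded mass is $o(1)$ by Lemma \ref{lem:loc}. It changes $\im\sS$ by $o(1)$ in $L^1(\R)$ and $\sqrt\eta\,\sS$ by $o(1)$ in $L^2(\R)$. After this replacement, extending the integral to $\R$ costs $O(\eta/\delta_N)$.

Let $\sigma_N$ be the image of $\mu_N'/Z$ under $\lambda\mapsto\lambda/\Gamma_N$. By \eqref{eq:ward} and Proposition \ref{prop:global}, every subsequence has a further subsequence along which $\sigma_N$ almost surely satisfies the hypotheses of Lemma \ref{lem:cauchy}. This proves the Cauchy law. Since $\mu_N'$ is supported within $\delta_N$ of $E_N$, the eigenvalues of $\cE_N$ lie in $J_N$ with probability tending to one. \qed

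\section{Conclusion and Future Works}\label{sec:conc}

Above the KS threshold, the community eigenvectors pass through three phases as the graph becomes sparser. They follow the top eigenvector, then they survive inside the spectrum of the hubs, and finally they decay into resonances of width \eqref{eq:Gamma}.

The case $bh(\gamma)=1/2$ is not covered. When $N\Gamma_N^2$ is of order one, we expect the signal to be split at random among a few eigenvectors. We also expect that $\cE_N$ can be replaced by a deterministic multiple of the identity, but we have located it only to precision $o(1/d)$, not $o(\Gamma_N)$.

\appendix

\section{Preliminaries}\label{app:pre}

\begin{lemma}\label{lem:mom}
Let $a,a'$ be columns of $[\be,V]$ and let $f$ be bounded and continuous. Then $a^Tf(H)a'$ and $a^Tf(P_{U^c}HP_{U^c})a'$ converge in probability to $\langle a,a'\rangle\int f\dd\mu_{sc}$. The same holds for $A^{(x)}$. W.o.p., the empirical spectral distribution of $X$ is within $o(1)$ of $\mu_{sc}$ in Kolmogorov distance.
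\end{lemma}
\begin{proof}
For either graph we may replace $H$ by $\tilde H:=X-\E X$, since $\|H-\tilde H\|=o(1)$. Its nonzero entries satisfy $\E\tilde H_{xy}^2=(1+o(1))/N$ and $\E|\tilde H_{xy}|^l\le CN^{-1}d^{1-l/2}$. Expand $\E\,a^T\tilde H^ka'$ over walks. Each edge must be repeated, and a shape with $n$ vertices and $n'$ edges contributes $O(N^{n-1-n'}d^{n'-k/2})$. Only doubly traversed trees survive. These are closed walks, and they give the semicircle moments. In the variance the two walks must share an edge, which gives $O(1/N)$.

Let $|\tilde H|$ be the entrywise absolute value and $\one$ the all-ones vector. Walks that meet $U$ contribute at most
\[
\frac CN\sum_{j\le k}\sum_{y\in U}(|\tilde H|^j\one)_y(|\tilde H|^{k-j}\one)_y .
\]
By the same counting, each fixed moment of $(|\tilde H|^j\one)_y$ is at most $d^C$. Since $\P(y\in U)\le e^{-cd}$, this sum tends to zero in mean.

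The walk expansion also gives the semicircle law in expectation. Changing the edges at one vertex changes the spectral distribution function by at most $2/N$, so McDiarmid's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
Fix $z$ with $\im z>0$ and put $W=[\be,V]$. The resolvent identity gives
\[
(W^TGW)^{-1}=(W^T(H-z)^{-1}W)^{-1}+\operatorname{diag}(\sqrt d,\gamma_N,\dots,\gamma_N).
\]
By Lemma \ref{lem:mom}, $V^TGV\to m(1+\gamma m)^{-1}I$. Stieltjes inversion gives the stated measure.
\end{proof}

We call a vertex set \emph{small} if it has at most $Ne^{-d^{0.9}}$ elements.

\begin{lemma}\label{lem:graph}
There is $c_1>0$ such that the following hold w.o.p.
\begin{enumerate}[(a)]
\item $|U|,|\cW|\le Ne^{-c_1d}$, and $|B_1(S)|\le|S|+\sum_{x\in S}D_x\le3d\max(|S|,Ne^{-c_1d})$ for all $S$.
\item For a fixed $x$, given $A^{(x)}$ and up to three neighbors of $x$, the probability that $x\in\cW$ is at most $e^{-d^{1.08}}$.
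\item Every small set $S$ spans at most $(1+d^{-1/2})|S|+\sqrt d$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|S|=s$ and $0<u\le1$, Chernoff's inequality gives $\P(\sum_{x\in S}D_x\ge(1+u)ds)\le e^{-u^2ds/6}$. This beats the number $(eN/s)^s$ of such sets when $s\ge\max(Ne^{-u^2d/20},\sqrt N)$. Taking $u=\epsilon_1$ proves (a), apart from the bound on $\cW$. Taking $u=d^{-1/5}/2$ shows that w.o.p.\ at most $Ne^{-d^{0.59}}$ vertices have degree above $d+d^{4/5}-1$ in $A^{(x)}$. So the probability in (b) is at most $(2de^{-d^{0.59}})^{\sqrt d-3}$. Markov's inequality then bounds $|\cW|$.

The probability that (c) fails is at most
\[
\sum_{s\le Ne^{-d^{0.9}}}\Big(\frac{eN}s\Big)^s\Big(\frac{eds}N\Big)^{(1+d^{-1/2})s+\sqrt d}\le e^{-d^{1.4}/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:form}
W.o.p., for all $1\le t'\le\max J$ and all $\psi$ supported in a small set disjoint from $\cW$,
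\begin{equation}\label{eq:form}
\langle\psi,X\psi\rangle\le\Big(t'+\frac1{t'}\Big)\|P_{U_0^c}\psi\|^2+\sum_{x\in U_0}\frac{D_x}{dt'}|\psi_x|^2+Cd^{-1/5}\|\psi\|^2 .
\end{equation}
In particular, for $E\in J$ we have $X\le E-2d^{-1/5}$ on every small set disjoint from $\cV_E$.
\end{lemma}
\begin{proof}
We use a fractional orientation of the edges spanned by the support. Give each edge one unit of flow to send to its endpoints, and give each vertex capacity $1+d^{-1/2}$. By Lemma \ref{lem:graph}(c) and the max-flow min-cut theorem, all but $\sqrt d$ units can be routed. The unrouted part of $X$ has Hilbert--Schmidt norm $O(d^{-1/4})$. For the part of an edge $xy$ routed to $x$, use
\[
2d^{-1/2}|\psi_x\psi_y|\le a_x^{-1}|\psi_x|^2+d^{-1}a_x|\psi_y|^2,
\]
where $a_x=1/t'$ outside $U_0$ and $a_x=d^{1/4}$ on $U_0$. The total coefficient of $|\psi_x|^2$ is at most $(1+d^{-1/2})/a_x+d^{-1}\sum_{y\sim x}a_y$. For $x\notin\cW$ the last term is at most $D_x/(dt')+d^{-1/4}$. This proves \eqref{eq:form}. For the second claim take $t'=t(E)-C'd^{-1/5}$ with $C'$ large, and use $d^{-1/5}\ll d^{-1/6}$.
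\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
We use two results of Benaych-Georges, Bordenave and Knowles on the nonbacktracking matrix $\mathsf B_{(i,j),(k,l)}=\tilde H_{kl}\one(j=k,\,i\ne l)$ of a real symmetric matrix $\tilde H$.

First \cite[Theorem 2.5]{BBK20}, suppose that the entries are independent up to symmetry and centered, with $\sum_j\E\tilde H_{ij}^2\le1$, $\E\tilde H_{ij}^2\le2/N$ and $|\tilde H_{ij}|\le1/q$, where $2\le q\le2^{-1/12}N^{1/13}$. Then the spectral radius of $\mathsf B$ is at least $1+\epsilon$ with probability at most $CN^{3-cq\log(1+\epsilon)}$.

Second \cite[Lemma 4.1]{BBK20}, a number $\lambda>\max|\tilde H_{ij}|$ is an eigenvalue of $\mathsf B$ if and only if the matrix
\[
\Big(\delta_{ij}\Big(1+\sum_k\frac{\tilde H_{ik}^2}{\lambda^2-\tilde H_{ik}^2}\Big)-\frac{\lambda\tilde H_{ij}}{\lambda^2-\tilde H_{ij}^2}\Big)_{i,j}
\]
is singular.

Take $\tilde H=\pm(X-\E X)$ and $q=\sqrt d$. By continuity from $\lambda=\infty$, the displayed matrix is w.o.p.\ positive at $\lambda=1+\epsilon_1$. On $U^c$ we have $\sum_k\tilde H_{ik}^2\le1+\epsilon_1+o(1)$. Restricting to $U^c$ gives $\pm P_{U^c}HP_{U^c}\le2+\epsilon_1+o(1)$.

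Next let $\chi_0,\chi_1$ be the sine and cosine of $\frac\pi2\min(1,\dist(\cdot,U)/\sqrt d)$. For $\psi$ supported outside $\cV_E$,
\[
\langle\psi,X\psi\rangle\le\langle\chi_0\psi,X\chi_0\psi\rangle+\langle\chi_1\psi,X\chi_1\psi\rangle+Cd^{-1/2}\|\psi\|^2 .
\]
The function $\chi_0$ vanishes on $U$, and $\chi_1$ has small support by Lemma \ref{lem:graph}(a). The first part and Lemma \ref{lem:form} give the claim with $\Lambda=\chi_0\bar X\chi_0$.
\end{proof}

The last preliminary is a version of Agmon's decay estimate.

\begin{lemma}\label{lem:agmon}
Suppose that $X\le E-\delta$ on vectors supported in $B_n(S)$, where $n\ge1$ and $0<\delta\le1$. Put $\theta=\sqrt{\delta/(4E)}$. Then for all $\psi$,
\[
\|P_S\psi\|\le\frac2\delta\|P_{B_n(S)}(X-z)\psi\|+\frac{\|\psi\|}{e^{\theta n}-1}.
\]
\end{lemma}
\begin{proof}
Let $f_x=(e^{\theta(n-\dist(x,S))}-1)_+$. For $x\sim y$ we have $(f_x-f_y)^2\le2\theta^2(f_x+1)(f_y+1)$, and the left side vanishes unless $x,y\in B_n(S)$. Therefore
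\begin{align*}
\delta\|f\psi\|^2\le\langle f\psi,(E-X)f\psi\rangle&=\re\langle f^2\psi,(z-X)\psi\rangle+\tfrac12\sum_{x,y}X_{xy}(f_x-f_y)^2\bar\psi_x\psi_y\\
&\le\|f\psi\|\,\|f(X-z)\psi\|+2\theta^2E\big(\|f\psi\|^2+\|\psi\|^2\big).
\end{align*}
Thus $\|f\psi\|\le2\delta^{-1}\|f(X-z)\psi\|+\|\psi\|$. Divide by $\max f$.
\end{proof}

\section{Proof of Propositions \ref{prop:local} and \ref{prop:wegner}}\label{app:local}

Let $c_0:=\min(\kappa,c_1)/20$. We prove both propositions at a point $z\in\cD$ under the hypothesis that
\begin{equation}\label{eq:boot}
\|G\|_\HS^2\le Ne^{3c_0d}\quad\text{w.o.p.}
\end{equation}
This is trivial for $\eta\ge e^{-c_0d}$. Since $\eta\|G\|_\HS$ increases with $\eta$, Proposition \ref{prop:local}(a) at $\eta$ implies \eqref{eq:boot} down to $\eta e^{-c_0d}$. A bounded number of rounds therefore covers $\cD$.

\subsection{The cavity equation}

The matrix $G-R$ has rank at most $2|U|+K$ and norm at most $2/\eta$. This proves the second bound in Proposition \ref{prop:local}(a) for $\eta\ge\eta_0:=e^{-c_1d/2}$. For smaller $\eta$, use also
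\[
|G_{yy}(z)-G_{yy}(E+\ii\eta_0)|\le\eta_0\|G(z)\one_y\|^2,
\]
the same inequality for $R$, and \eqref{eq:boot}. The rank argument also gives
\begin{equation}\label{eq:rank}
\sum_y|G_{yy}-G^{(x)}_{yy}|\le4/\eta .
\end{equation}

Let $f(\zeta,D)$ be bounded by $d^C$, be $d^C/\eta$-Lipschitz in $\zeta$ on the closed upper half-plane, and vanish for $|\zeta|\ge2C_0$. Then $f(-1/\zeta,D)$ is also $O(d^C/\eta)$-Lipschitz. With $\Sigma:=d^{-1}\sum_{i\le D}G_{y_iy_i}$, we claim that w.o.p.
\begin{equation}\label{eq:sc}
\langle f(G_{yy},D_y)\rangle_k=\bE_kf\Big(\frac{-1}{z+\Sigma},D\Big)+O(e^{-cd}).
\end{equation}
We may take $f$ real. Let $\bar f$ be the expectation on the right, and let $Y$ be the left side minus $\bar f$. When $D_x\le d^2$, \eqref{eq:rank} shows that $Y$ and $\bar f$ differ from $Y^{(x)}$ and $\bar f^{(x)}$ by at most $d^C/(N\eta^2)$. The terms $y\ne y'$ in \eqref{eq:cav} have mean absolute sum at most $d^C\|G^{(x)}\|_\HS/N$, which is at most $\eta e^{-cd}$ by \eqref{eq:boot}. With the Poisson approximation, $|\E_xf(G_{xx},D_x)-\bar f^{(x)}|\le e^{-cd}$ w.o.p. Hence, for a fixed integer $p$,
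\[
\E Y^{2p}=\frac KN\sum_{x\in C_k}\E\big[Y^{2p-1}(f(G_{xx},D_x)-\bar f)\big]\le C_pe^{-cd}\,\E(|Y|+e^{-cd})^{2p-2},
\]
where we replaced $Y$ by $Y^{(x)}$ and then applied $\E_x$. The constant $c$ does not depend on $p$. So $(\E Y^{2p})^{1/2p}\le C_pe^{-cd/2}$, and Markov's inequality proves \eqref{eq:sc}.

\subsection{Moments of the diagonal entries}

If the Lipschitz constant of $f$ is at most $d^C$, we may replace $G_{yy}$ by $g_y$ on both sides of \eqref{eq:sc}. We apply it to the functions in Proposition \ref{prop:local}(b), multiplied by a cutoff equal to one for $|\zeta|\le C_0$.

Put $u:=d^{-1}\sum_{i\le D}g_{y_i}-m$. This is a shifted compound Poisson variable with jumps $O(1/d)$. Its centered moment of order $n$ is $O(d^{-n/2})$, and $\bP_k(|u-\bE_ku|>s)\le Ce^{-cds^2}$ for $s\le1$. By Lemmas \ref{lem:mom} and \ref{lem:gap}, $N^{-1}\tr R=m+o(1)$, so $\bE_ku=o(1)$. For small $u$,
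\begin{equation}\label{eq:taylor}
-(z+m+u)^{-1}=m+m^2u+m^3u^2+O(|u|^3).
\end{equation}
Let $\omega:=\max_k|\langle g_y\rangle_k-m|$. Equations \eqref{eq:sc} and \eqref{eq:taylor} first give $\omega=o(1)$, and then $\omega\le|m|^2\omega+C\omega^2+C/d$. Since $|m|\le1-c$, we get $\omega=O(1/d)$. The fourth moment bound and the tail bound follow.

Now $\bE_ku^2=m^2/d+O(d^{-2})$, and $\bE_ku$ is a convex combination of the numbers $\langle g_y\rangle_l-m$. Thus
\[
\langle g_y\rangle_k-m=m^2\bE_ku+m^5/d+O(d^{-3/2})
\]
is a contracting linear system, with solution $m^3m'/d+O(d^{-3/2})$. Finally, $u-m(D-d)/d=d^{-1}\sum_i(g_{y_i}-m)$ is $O(1/d)$ in $L^2(\bP_k)$. So, with the cutoff,
\begin{equation}\label{eq:lin}
-(z+m+u)^{-1}=m+m^3(D-d)/d+O_{L^2}(1/d).
\end{equation}
This gives the two remaining estimates in (b).

\subsection{Decay of the characteristic function}

Apply \eqref{eq:sc} to $e^{\ii s\zeta}$ times the cutoff, on a net of frequencies with spacing $1/d$. Removing the cutoff costs $o(1)$. Hence w.o.p., uniformly for $0\le s\le d/\eta$,
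\begin{equation}\label{eq:scF}
\phi_k(s):=\langle e^{\ii sG_{yy}}\rangle_k=\bE_ke^{-\ii s/(z+\Sigma)}+o(1).
\end{equation}
The rest of this subsection is deterministic.

For $\im\zeta>0$ let $\hat\zeta:=\re\zeta+\mathsf c\im\zeta$, where $\mathsf c$ is an independent standard Cauchy variable. A bounded holomorphic function on the upper half-plane has mean at $\hat\zeta$ equal to its value at $\zeta$. In particular $\phi_k$ is, for $s\ge0$, the characteristic function of a real random variable. Therefore
\begin{equation}\label{eq:nsq}
1-|\phi_k(ns)|^2\le n^2(1-|\phi_k(s)|^2),\qquad n=1,2,\dots
\end{equation}
We may also replace $z+\Sigma$ in \eqref{eq:scF} by $\xi:=\widehat{z+\Sigma}$. Given $D$, the characteristic function of $\xi$ at $\tau$ is bounded by $\Psi(|\tau|/d)^D$. Also $\xi-t\to0$ in probability, where $t=t(E)$. At cost $o(1)$ we may assume $D\ge d/2$, and insert a smooth cutoff $\chi(\xi)$ supported in $[t/2,2t]$. The Fourier transform of $\chi(\xi)e^{-\ii s/\xi}$ is bounded. By two integrations by parts, it is $O((s+|\tau|)^{-2})$ for $\tau\notin[s/C,Cs]$. Fourier inversion gives
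\begin{equation}\label{eq:freq}
\Psi(s)\le o(1)+Cs\sup_{s/(Cd)\le s'\le Cs/d}\Psi(s')^{d/2},\qquad d\le s\le d/\eta .
\end{equation}

We now climb through the frequencies.
\begin{itemize}
\item By \eqref{eq:lin} and \eqref{eq:scF}, $\Psi(s)\le e^{-cs^2/d}+o(1)\le1-c$ on $[\sqrt d,d^{0.8}]$.
\item By \eqref{eq:nsq}, $\Psi(s)\le1-cs^2/d$ on $[0,\sqrt d]$.
\item By \eqref{eq:freq}, $\Psi=o(1)$ on $[d^{1.1},d^{1.7}]$.
\item By \eqref{eq:nsq} with $n=\lceil d^{0.3}\rceil$, $\Psi\le1-cd^{-0.6}$ on $[d^{0.8},d^{1.1}]$.
\end{itemize}
Fix $\epsilon>0$ so small that $\epsilon^{d/2}d/\eta\le e^{-d}$. We show by induction over dyadic intervals that $\Psi\le\epsilon$ on $[d^{1.1},d/\eta]$. The frequencies $s'$ in \eqref{eq:freq} lie in $[d^{0.05},s/2]$. If $s\le d^3$, the supremum is at most $e^{-cd^{0.1}}$. If $s>d^3$, then $s'\ge d^{1.1}$ and the supremum is at most $\epsilon^{d/2}$. In both cases the right side of \eqref{eq:freq} is $o(1)$, uniformly, which closes the induction.

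These bounds prove Proposition \ref{prop:local}(c), since frequencies above $d/\eta$ contribute at most $e^{-d^2}/\eta$ to the integral.

\subsection{The Wegner estimate}

Let $\Theta:=\zeta+d^{-1}\sum_{i\le n}G_{y_iy_i}$. Use $-1/\zeta'=\ii\int_0^\infty e^{\ii\tau\zeta'}\dd\tau$ for $\im\zeta'>0$. Conditionally on any two of the $y_i$, and for all $u>0$,
\begin{equation}\label{eq:ball}
\bP_k(|\Theta|\le u)\le4u\,\im\bE_k\frac{-1}{\Theta+\ii u}\le4ud\int_0^\infty\Psi(s)^{d/2}e^{-s\eta d}\dd s\le Cdu .
\end{equation}
Since $|\Theta|\ge\eta\ge e^{-Cd}$, we obtain $\bE_k|\Theta|^{-1}\le Cd^2$.

Now choose $\zeta:=z+a_0^TGa_0/d$. Then $|\Theta|\ge\eta':=\im\zeta=\eta(1+\|Ga_0\|^2/d)$. The difference between $z+a^TGa/d$ and $\Theta$ is a sum of at most $d^4$ terms $\varepsilon$, each of the form $2(Ga_0)_{y_i}/d$ or $2G_{y_iy_j}/d$ with $i\ne j$. For both types,
\[
\frac{\bE_k|\varepsilon|^2}{\eta'}\le\frac C{N\eta}\Big(1+\frac{\|G\|_\HS^2}N\Big).
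\]
If $|z+a^TGa/d|<|\Theta|/2$, then $\eta'\le|\Theta|\le2d^4|\varepsilon|$ for one of these terms. Condition on the samples that determine $\varepsilon$ and apply \eqref{eq:ball}. This event has probability at most
\[
Cd^5\,\bE_k\big[|\varepsilon|\one(2d^4|\varepsilon|\ge\eta')\big]\le Cd^9\,\bE_k|\varepsilon|^2/\eta' .
\]
On it we use $|z+a^TGa/d|\ge\eta$. By \eqref{eq:boot}, the total contribution is at most $d^Ce^{3c_0d}/(N\eta^2)\le1$. This proves Proposition \ref{prop:wegner}(a).

For (b), the events $x\in\cW$ and $D_x>d^2$ contribute $O(e^{-Ld})$, by Lemma \ref{lem:graph}(b) and $|G_{xx}|\le1/\eta$. Otherwise condition on $D_x$, use the Poisson approximation, and apply (a) to $A^{(x)}$ with $a_0=\sum_{y\in S}\one_y$. The bound $\bP_k(D\ge ud)\le e^{-d(u\log u-u+1)}$ for $u>1$ gives both estimates.

\subsection{Closing the induction}

Let $Y:=1+\|G\|_\HS^2/N$, $\cV=\cV_E$ and $Q:=P_{\cV^c}$. We have
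\[
Q(X-\Lambda-z)QG=Q-Q\Lambda QG-QXP_\cV G,\qquad\|\Lambda QG\|_\HS^2\le Kd/\eta^2\le N .
\]
Lemma \ref{lem:gap} and \eqref{eq:QXP} therefore give, w.o.p.,
\[
Y\le d^C\Big(1+\frac1{N\eta}\sum_{x\in\cV}D_x|G_{xx}|\Big).
\]
Let $p=\lfloor\sqrt d\rfloor$ and $W:=\min(Y,Y_0)^p$, where $Y_0\ge1$. By \eqref{eq:rank}, $Y^{(x)}/Y\in[1/2,2]$. Multiply the last display by $W$, compare $W$ with $W^{(x)}$, and use Proposition \ref{prop:wegner}(b) and $\rho(E)\le\eta$. This gives
\[
\E[YW]\le M\,\E W+Y_0^p\,O(e^{-Ld}),\qquad M=e^{Cd^{5/6}},
\]
where $M$ does not depend on $Y_0$. Take $Y_0=M^2$. Since $(Y-M)W\ge-M^{p+1}$ everywhere, we get $\P(Y\ge M^2)\le M^{1-p}+O(e^{-Ld})$. This is the first bound in Proposition \ref{prop:local}(a). \qed

\section{Proof of Lemmas \ref{lem:loc}--\ref{lem:cauchy}}\label{app:BW}

\subsection{Proof of Lemma \ref{lem:loc}}

Take $v$ real and $z=E_N+\ii\epsilon/d$, with $\epsilon\in(0,1)$ fixed. Then all resolvents are $O(d)$. Let $F$ be smooth and compactly supported on $\C$, and equal to $-1/\zeta$ near $\zeta=\gamma$. Define
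\[
\theta_k(\zeta):=\bE_kF\Big(z+\frac\zeta d+\frac1d\sum_{i\le D}g_{y_i}\Big).
\]
By \eqref{eq:cav}, $\E_xw_x=v_x\E_xG_{xx}-\sum_{y\ne x}\bar X_{xy}w_y^{(x)}\E_x[G_{xx}\,|\,y\sim x]$. In this formula, drop the off-diagonal terms of \eqref{eq:cav}, use the Poisson approximation, and remove the superscripts by \eqref{eq:cav2} and \eqref{eq:rank}. Then replace $G_{yy}$ by $g_y$ and $-1/\zeta$ by $F$. By Proposition \ref{prop:local} and the Cauchy--Schwarz inequality, each step costs $O(e^{-cd}N^{-1/2})$ in mean. Hence
\begin{equation}\label{eq:mean}
\E\langle v,w\rangle=m+o(1)-\E\sum_k\sum_{x\in C_k}\sum_yv_x\bar X_{xy}w_y\theta_k(g_y).
\end{equation}

We claim that $|\theta_k-\theta_1|\le Cd^{-2}$. Interpolate linearly between the Poisson intensities $d\nu_1$ and $d\nu_k$. The derivative is $\sum_yd(\nu_k-\nu_1)(y)\,\bE F(\,\cdot+g_y/d)$, where $d(\nu_k-\nu_1)$ is $\gamma_N\sqrt d$ times the difference of the uniform laws on $C_k$ and $C_1$. Expanding around $g_y=m$ bounds it by
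\[
C\sqrt d\,\big(d^{-1}|\langle g_y\rangle_k-\langle g_y\rangle_1|+d^{-3}\big)\le Cd^{-2}.
\]
So we may replace $\theta_k$ by $\theta_1$ in \eqref{eq:mean}, at cost $O(d^{-3/2}\|w\|)=o(1)$.

By \eqref{eq:taylor} and Proposition \ref{prop:local}(b),
\[
\theta_1(g_y)=m+mm'/d+O(|g_y-m|/d+d^{-3/2}).
\]
Since $v^T\bar X=\gamma_Nv^T$, we conclude that
\[
\big(1+\gamma_Nm+\gamma_Nmm'/d\big)\,\E\langle v,w\rangle=m+o(1).
\]
By the choice of $E_N$, the bracket equals $\ii\eta\gamma m'(E_*)(1+o(1))$, and $m'(E_*)=1/(\gamma^2-1)$. Thus
\[
\E\sum_j\frac{\eta^2\langle u_j,v\rangle^2}{(\lambda_j-E_N)^2+\eta^2}\to Z .
\]
The total weight of the eigenvalues in $J$ also tends to $Z$. So the weight of those farther than $\epsilon/d$ from $E_N$ tends to zero. Let $\epsilon\to0$ slowly. \qed

\subsection{Proof of Lemma \ref{lem:dec}}

\emph{Part (a).} Let $n=\lfloor d^{0.99}\rfloor$, and let $Q$ project onto the complement of $B_{n+1}(U)$. Then
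\[
QG=R\big(Q+[X,Q]G-P_{U^c}\bar XQG\big).
\]
The commutator has norm $O(\sqrt d)$ and involves only the set $S$ of vertices at distance $n+1$ or $n+2$ from $U$. The ball $B_n(S)$ avoids $U$ and has at most $Ne^{-cd}$ elements, so $X\le E-c$ on it by Lemma \ref{lem:gap}. Apply Lemma \ref{lem:agmon} to the columns of $G$. With Proposition \ref{prop:local}(a), this gives $\|P_SG\|_\HS^2\le Ne^{-cn}$, and hence
\[
\|QG-R\|_\HS^2\le Ne^{-cn}.
\]
Next, $\|R\one_y\|^2=\partial_zg_y+O(\eta)$, and $\partial_z^2g_y$ is bounded. The tail bound in Proposition \ref{prop:local}(b), used at $z$ and $z+d^{-1/400}$, shows that $\partial_zg_y=m'+O(d^{-1/400})$ for all but $Ne^{-cn}$ vertices. Finally, at most $d^8\eta^{-2}\le Ne^{-cd}$ vertices have $|w_y|>\eta d^{-4}\|w\|$.

Let $\mathcal X$ consist of $U\cup\cV$ and all vertices that violate one of the two pointwise bounds in (a). We have shown that $|\mathcal X|\le Ne^{-d^{0.98}}$. Put $\cB:=B_{r+1}(\mathcal X)$ and $S':=B_1(\cB)\setminus B_r(\cV)$. By Lemma \ref{lem:graph}(a), both $\cB$ and $B_r(S')$ are small, and the latter avoids $\cV$. Lemmas \ref{lem:form} and \ref{lem:agmon}, with $\delta=d^{-1/5}$, give
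\[
\|P_{S'}w\|\le e^{-cd^{0.87}}\|w\|_* .
\]
This proves (a). Every edge leaving $\cB$ has both ends in $S'\setminus U$, so also
\begin{equation}\label{eq:quasi}
\|(X-z)P_\cB w\|=\|(X-z)w^\flat-v\|\le e^{-d^{0.86}}\|w\|_* .
\end{equation}

\emph{Part (b).} By \eqref{eq:quasi} and $\|v\|=o(\|w\|_*)$,
\[
(P_{U^c}HP_{U^c}-z)w^\flat=-P_{U^c}\big(\beta\be+\gamma_NVV^Tw^\flat\big)+o(\|w\|_*).
\]
The left side is $O(\|w\|)$, so $\beta=O(\|w\|_*)$. Since $U$ and $\cB$ are small and $z\to E_*$,
\[
w^\flat=-R(E_*)\big(\beta\be+\gamma VV^Tw\big)+o(\|w\|_*).
\]
Pair this with $\be$ and use Lemma \ref{lem:mom}. We get $\beta/\sqrt d=\beta/\gamma+o(\|w\|_*)$, so $\beta=o(\|w\|_*)$. Taking norms gives
\[
\|w^\flat\|^2=\gamma^2m'(E_*)\|V^Tw\|^2+o(\|w\|_*^2),
\]
and $\gamma^2m'(E_*)=1/Z$. Finally, $(X\be)_y=D_y/\sqrt{dN}$, so Proposition \ref{prop:local} gives $\beta_k=m^3(\langle\be,Xw^\flat\rangle-\beta)+o(\|w\|_*)$. This is $o(\|w\|_*)$ by \eqref{eq:quasi}.

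\emph{Part (c).} The inequality \eqref{eq:form} is almost an equality for $P_\cB w$ at $t'=t(E)$, so its derivative in $t'$ almost vanishes there. To make this precise, let
\[
\mathsf r:=d^{-1/5}\|w\|_*^2+d^2\sum_{x\in\cV^+}D_x|w_x|^2 .
\]
By \eqref{eq:cav2} and Proposition \ref{prop:wegner}(b), $d^{1/6}\mathsf r$ is negligible. Put $\psi:=P_{\cB\setminus\cV^+}w$. On edges from $x\in\cV^+$ to $y\notin\cV^+$ use $2|w_xw_y|\le d^2|w_x|^2+d^{-2}|w_y|^2$, and on edges inside $\cV^+$ use $2|w_xw_y|\le|w_x|^2+|w_y|^2$. Then \eqref{eq:quasi} gives $\langle\psi,X\psi\rangle=E\|\psi\|^2+O(\mathsf r)$.

Let $M_0,M_1,M_2$ be the squared norms of $\psi$ on $U_0^c$, $U_0\setminus\cV$ and $\cV$. With $t=t(E)$ and $\alpha=\alpha(E)$, \eqref{eq:form} reads
\[
E(M_0+M_1+M_2)\le\Big(t'+\frac1{t'}\Big)M_0+\frac{\alpha-d^{-1/6}}{t'}M_1+\frac\alpha{t'}M_2+C\mathsf r .
\]
Taking $t'=t$ gives $M_1\le Cd^{1/6}\mathsf r$. Taking $t'=t\pm d^{-1/10}$ then gives
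\[
|(1-t^{-2})M_0-\alpha t^{-2}M_2|\le Cd^{1/6}\mathsf r .
\]
Since $(1-t^{-2})+\alpha t^{-2}=2$ and $t\to\gamma$, this proves (c). \qed

\subsection{Proof of Lemma \ref{lem:FGR}}

In this subsection $t,\alpha,m,m'$ are evaluated at the real energy $E$. Note that $\alpha d=D_*+O(1)$. Fix a small $\epsilon>0$. Let $\cG_x$ be the event that
\begin{enumerate}[(i)]
\item no neighbor of $x$ lies in $\cB^{(x)}$;
\item $|G^{(x)}_{yy'}|\le\eta d^{-4}$ for any two neighbors $y\ne y'$ of $x$;
\item $|D_x-D_*|\le\epsilon\log d$.
\end{enumerate}
Then $x\in\cV$ on $\cG_x$. The bound on $\|w-w^{(x)}\|$ follows from \eqref{eq:cav2} and Lemma \ref{lem:dec}(a). The next three steps show that the first sum in the lemma is negligible, and the fourth treats the second sum.

\subsubsection{Hubs near other hubs}

Suppose that $x\in\cV$ has a neighbor $y\in B_r(\cV^{(x)})$, the ball being taken in $A^{(x)}$. Let $x'\in\cV^{(x)}$ be nearest to $y$. Call two vertices related if $A^{(x,x')}$ joins them by a path of length less than $r$ whose vertices all have degree at most $\alpha d$. This relation is symmetric, and each vertex has $e^{o(d)}$ relatives. The vertex $y$ lies in the set $\mathcal T_{x'}$ consisting of $x'$ and the relatives of its neighbors in $A^{(x)}$.

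Put $w'':=w^{(x,x')}$. The two-vertex version of \eqref{eq:cav} is
\[
w_x=G_{xx}\Phi_x''+G_{xx'}\Phi''_{x'},\qquad\Phi''_u:=v_u-d^{-1/2}\sum_{y\sim u,\ y\ne x,x'}w''_y .
\]
So $|w_x|^2\le\eta^{-1}|G_{xx}|(|\Phi_x''|^2+|\Phi_{x'}''|^2)$. Sum over the neighbor in $\mathcal T_{x'}$ and over the neighbor that appears in $|\Phi''_x|^2$. Proposition \ref{prop:wegner}(b) bounds the $\E_x$-expectation of the contribution of $(x,x')$ by
\[
\one(x'\in\cV^{(x)})\,\frac{\rho(E)e^{o(d)}}{N\eta}\Big(|\mathcal T_{x'}|\Big(\frac{\|w''\|_*^2}N+|\Phi''_{x'}|^2\Big)+\|P_{\mathcal T_{x'}}w''\|^2\Big).
\]
Now average over the neighbors of $x'$ in the same way. This needs only the tail of the degree and Lemma \ref{lem:graph}(b), whose proof applies to $A^{(x)}$. By the symmetry of the relation, the result is at most
\[
\rho(E)^2e^{o(d)}\eta^{-1}N^{-2}\|w''\|_*^2 .
\]
Since $\rho(E)\le\eta\le e^{-cd}$, the sum over $x,x'$ is negligible by \eqref{eq:sum}.

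\subsubsection{Atypical neighbors}\label{sec:atyp}

Suppose that $x\in\cV$ has no neighbor in $B_r(\cV^{(x)})$, but (i) or (ii) fails. Use \eqref{eq:cav2}. Sum over the neighbor $y$ that carries the weight $|w_y^{(x)}|^2$, and over the one or two neighbors that witness the failure. Each case gains a factor:
\begin{itemize}
\item A witness for (i) other than $y$ gives $|\cB^{(x)}|/N\le e^{-d^{0.9}}$.
\item If $y$ is the witness for (i), Lemma \ref{lem:dec}(a) gives $e^{-d^{0.86}}$.
\item If (i) holds, then for each $y'\notin\cB^{(x)}$ the fraction of $y''$ with $|G^{(x)}_{y'y''}|>\eta d^{-4}$ is at most $Cd^8/(N\eta^2)\le e^{-cd}$.
\end{itemize}
By Proposition \ref{prop:wegner}(b), the contribution of $x$ is at most $e^{Cd^{5/6}-d^{0.86}}\|w^{(x)}\|_*^2/N$. The sum over $x$ is negligible.

\subsubsection{Degrees off resonance}

Suppose that (i) and (ii) hold and $j:=|D_x-D_*|>\epsilon\log d$. The mass on $\cV^+$ is negligible, so we may assume $j\le2d^{5/6}$. Put
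\[
T:=Ed+\sum_{y\sim x}\re G^{(x)}_{yy}=\frac{\alpha d-D_x}t+\sum_{y\sim x}(\re G^{(x)}_{yy}-m).
\]
If $|T|\ge1$, then $|G_{xx}|\le2d$, and the contribution of $x$ is at most $\rho(E)e^{o(d)}\|w^{(x)}\|_*^2/N$.

If $|T|<1$, pass to the Poisson approximation and split the samples into two halves. The last sum, restricted to one of the halves, has absolute value at least $cj$. By Proposition \ref{prop:local}, for each fixed real $\lambda$,
\[
\sum_{y\notin\cB^{(x)}}\nu_k(y)\exp\big(\lambda(\re G^{(x)}_{yy}-m)\big)\le1+C_\lambda/d .
\]
So, for every fixed $\lambda>0$, this deviation has probability at most $C_\lambda e^{-\lambda j}$, even given the sample that carries the weight in \eqref{eq:cav2}. Condition on that sample and on this half, and apply Proposition \ref{prop:wegner}(a) to the rest. The degree itself has probability at most $C^j\rho(E)\le C^j\eta$. The contribution of $x$ is therefore at most
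\[
C_\lambda d^C\,\frac{\|w^{(x)}\|_*^2}N\sum_{j>\epsilon\log d}C^je^{-\lambda j},
\]
which is $o(\|w^{(x)}\|_*^2/N)$ for large $\lambda$.

\subsubsection{The resonant hubs}

Let $x\in C_k$. From here on, $G_{yy}$, $w^\flat$, $\cB$, $\beta$, $\beta_k$ and $\|w\|_*$ refer to $A^{(x)}$. In terms of the neighbors $y_1,\dots,y_D$ of $x$, put
\[
G^0:=-\Big(z+\frac1d\sum_iG_{y_iy_i}\Big)^{-1},\qquad\Phi^\flat:=\frac1{\sqrt d}\sum_iw^\flat_{y_i}.
\]
On $\cG_x$, condition (ii) gives $w_x=(1+o(1))G^0(v_x-\Phi^\flat)$. Lemma \ref{lem:dec}(a) gives
\[
\im(-1/G^0)=\eta(1+\alpha m'+o(1))=\eta(2/Z+o(1)).
\]
Hence, on $\cG_x$,
\begin{equation}\label{eq:wx}
2|w_x|^2=\frac{Z+o(1)}\eta\,\im G^0\,\big(|\Phi^\flat|^2+O(d/N)\big).
\end{equation}
By Proposition \ref{prop:wegner}, the term $O(d/N)$ contributes $e^{o(d)}$ after summing over $x$, which is negligible. In the main term we use the Poisson approximation. We then drop conditions (i) and (ii) as in Section \ref{sec:atyp}, now using the first bound of Proposition \ref{prop:wegner}(a). Samples with a repetition, or containing $x$, violate (ii) or (i) and are covered by that estimate.

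It remains to compute $\bE_k[\im G^0|\Phi^\flat|^2\,|\,D]$ for $|D-D_*|\le\epsilon\log d$. Write $\nu[f]:=\sum_y\nu_k(y)f_ye^{\ii sG_{yy}}$ and $\phi:=\nu[1]$. By independence,
\[
\bE_k\big[\im G^0|\Phi^\flat|^2\,\big|\,D\big]=d\re\int_0^\infty e^{\ii szd}\Big(\frac Dd\phi^{D-1}\nu[|w^\flat|^2]+\frac{D(D-1)}d\phi^{D-2}\nu[w^\flat]\,\nu[\overline{w^\flat}]\Big)\dd s .
\]
By Proposition \ref{prop:local}(c), the range $s>\log d$ contributes $O(d^{-10}\|w\|_*^2/N)$. Put
\[
u_D:=Ed+D\Big(m+\frac{m^3m'}d\Big),\qquad a:=(\bar Xw^\flat)_x=\frac\beta{\sqrt N}+\gamma_N(VV^Tw^\flat)_x,\qquad a':=\frac{\beta_k}{\sqrt N}.
\]
For $s\le\log d$, Taylor expansion, Proposition \ref{prop:local} and Lemma \ref{lem:dec}(a) give
\begin{align*}
e^{\ii szd}\phi^D&=e^{\ii su_D-\alpha m^6s^2/2}+O(d^{-c}),\qquad\phi=e^{\ii sm}+O(d^{-c}),\\
\nu[|w^\flat|^2]&=e^{\ii sm}\|w^\flat\|^2/N+O(d^{-c}\|w\|_*^2/N),\\
\sqrt d\,\nu[w^\flat]&=e^{\ii sm}(a+\ii sa')+O(d^{-c}\|w\|_*/\sqrt N).
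\end{align*}
The last formula also holds with $w^\flat,a,a'$ conjugated. Let $\varphi$ be the centered Gaussian density of variance $\alpha m^6$. Integration gives
\begin{equation}\label{eq:gauss}
\bE_k\big[\im G^0|\Phi^\flat|^2\,\big|\,D\big]=\pi d\,\big(\mathsf c_0\varphi+\mathsf c_1\varphi'+\mathsf c_2\varphi''\big)(u_D)+O\big(d^{1-c}\|w\|_*^2/N\big),
\end{equation}
where $\mathsf c_0=\alpha\|w^\flat\|^2/N+\alpha^2|a|^2$, $\mathsf c_1=2\alpha^2\re(\bar aa')$ and $\mathsf c_2=\alpha^2|a'|^2$. By Lemma \ref{lem:dec}(b), $\mathsf c_1$ and $\mathsf c_2$ are $o(\|w\|_*^2/N)$. The same lemma and $Z\gamma^2(1+\gamma^2)=\gamma^4-1$ give
\[
Z\mathsf c_0=(1+\gamma^2)\gamma^4\,q_x(w^{(x)})+o(\|w\|_*^2/N).
\]

We now sum over $D$. Since $E=E_N+o(1/d)$,
\[
m+\frac{m^3m'}d=-\frac1{\gamma_N}+\frac1{\gamma^3d}+o(1/d),\qquad\text{so}\qquad u_D=\frac{D_*-D}{\gamma_N}+o(1).
\]
The Poisson weights satisfy $d\,\bP_k(D)\le C^{1+|D-D_*|}\Gamma_N$. So the error terms in \eqref{eq:gauss} sum to $O(d^{C\epsilon-c}\Gamma_N\|w\|_*^2/N)$, which is $o(\Gamma_N\|w\|_*^2/N)$ for small $\epsilon$. The same bound on the weights disposes of the terms with $\mathsf c_1,\mathsf c_2$ and justifies dominated convergence in the main term. As $\alpha m^6\to(1+\gamma^2)\gamma^{-6}$, definition \eqref{eq:Gamma} says that
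\[
\pi(1+\gamma^2)\gamma^4\,d\sum_{|D-D_*|\le\epsilon\log d}\bP_k(D)\,\varphi(u_D)=(1+o(1))\Gamma_N .
\]
With \eqref{eq:wx}, we obtain $2\E_x[\one(\cG_x)|w_x|^2]=(\Gamma_N/\eta)\,q_x(w^{(x)})$, up to errors whose absolute values have a negligible sum. \qed

\subsection{Proof of Lemma \ref{lem:cauchy}}

This is a concentration-compactness argument, and we pass to subsequences freely. Let $\sigma\ne0$ be a vague limit of translates of $\sigma_n$. Its Stieltjes transform satisfies $\im\sS=(1+\im z)\sS^*\sS$ on the upper half-plane. On the range $W$ of $\sigma(\R)$ the matrix $\sS$ is invertible, and the identity reads $\im(-\sS^{-1})=1+\im z$. So $-\sS^{-1}-z-\ii$ is holomorphic and Hermitian, hence constant. It is also symmetric. Thus $\sS=(\cE-\ii-z)^{-1}$ on $W$, with $\cE$ real symmetric. This is the transform of the measure with distribution function $\mathsf F(\lambda-\cE)$. In particular $\sigma(\R)$ is the orthogonal projection onto $W$.

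Extract such limits one after another, with centers $E_n^{(i)}$ whose mutual distances diverge. The projections sum to at most $I$. So the spaces $W_i$ are orthogonal, and the process stops after at most $k$ steps. When it stops, any sequence of unit intervals whose distance from the centers diverges has mass tending to zero. Hence
\[
\int_\R\tr(\sS_n^*\sS_n)(E+\ii)\dd E=\iint\frac{4\pi}{4+(\lambda-\lambda')^2}\tr\big(\sigma_n(\mathrm d\lambda)\sigma_n(\mathrm d\lambda')\big)
\]
converges to the sum of the same expressions for the limits, which is $\frac\pi2\sum_i\dim W_i$. By the hypothesis with $\ell=1$, it also converges to $\pi k/2$. So the $W_i$ span $\R^k$, and no mass is left over. Since $\mathsf F$ is continuous, the claim holds with $\cE_n=\bigoplus_i(E_n^{(i)}+\cE^{(i)})$. \qed

\end{document}
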